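\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}_n}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{\bf Efficient Causal Mediation Analysis for Network Data under Approximate Neighborhood Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
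\maketitle

\begin{abstract}
Mediation effects in one large network can be estimated by augmented inverse probability weighting (AIPW), and Wu and Xiao (2026) prove that the resulting estimators are asymptotically normal. We show that these estimators are in general inefficient, and we determine the efficiency bound for own controlled and natural effects. The bound is the AIPW variance minus the part due to interactions between the treatments and mediators of different individuals. We construct an asymptotically normal estimator whose variance never exceeds that of AIPW, together with a consistent variance estimator. It allows unknown propensities learned at a nonparametric rate. On sparse networks, including those with unbounded degrees and exponentially growing neighborhoods, it attains the bound whenever individuals with similar surroundings behave similarly. A local asymptotic minimax theorem shows that no estimator does better. The gain over AIPW can be an arbitrarily large factor in a linear spillover model, and a power of the sample size when degrees grow.
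\end{abstract}

\section{Introduction}
Mediation analysis asks how much of the effect of a treatment passes through an intermediate variable \citep{robins1992,pearl2001}. For independent observations the limits of precision are known: the multiply robust estimators of \citet{tchetgen2012} attain the semiparametric efficiency bound.

In a network, an outcome may respond to the treatments and mediators of everyone. \citet{savje2024} proposed using exposure mappings to define effects without trusting them as models. \citet{leung2022} introduced approximate neighborhood interference, which makes inference on such effects possible, and \citet{loupos2022} added adjustment for confounding by graph neural networks (GNNs). \citet{wu2026}, henceforth WX, carry this program over to mediation. Their main result, Theorem~3 with its natural-effect counterpart Theorem~5, is the asymptotic normality of AIPW estimators. It leaves open whether the asymptotic variance can be reduced, and how far.

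Three lines of work address precision under interference, and none answers this question. The first derives efficiency bounds from independent clusters \citep{park2022,ham2026}. The second treats a single network, but assumes that known summaries capture the interference \citep{laan2014,ogburn2024}. The third reduces variance in experiments with a known assignment law \citep{lu2024,fan2025,zhao2026}. The closest of these to our setting is \citet{lu2024}, who work under approximate neighborhood interference and choose the coefficients of treatment-dependent auxiliary variables by minimizing an estimated variance. We borrow that principle. Their guarantee is relative to a class of adjustments, however, and in a mediation study the law of the mediators is unknown even if the treatment is randomized.

Our starting point is that the model of WX makes the treatment--mediator pairs of different individuals independent. The AIPW score contains interactions among these pairs. Such interactions add variance, while a small change in the individual propensities affects their mean only to second order. They can therefore be estimated and subtracted. The underlying idea is known for stationary random fields, where the empirical mean of a local function of an independent field is improved by a von Mises statistic \citep{greenwood1999,janzura2014}. Here the individuals have different unknown propensities, the interactions are unknown and of unbounded range, and the outcomes have an unknown dependence structure.

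The paper makes three contributions. First, we construct a \emph{projected AIPW estimator} that is asymptotically normal, has variance no larger than that in the theorems of WX, and admits consistent standard errors (Theorem~\ref{thm:normal}). Second, we show that one fixed choice of features removes all of the interaction variance under a qualitative continuity condition (Theorem~\ref{thm:attain}). Third, we prove that the remaining variance is the local asymptotic minimax bound (Theorem~\ref{thm:lower}). The difficulty in this last step is that the least favorable alternatives must again have independent errors and decaying interference. We obtain them by perturbing the errors sequentially along a coloring of the network. We know of no earlier efficiency bound for the WX model.

Section~\ref{sec:setup} describes the model and the effects, and Section~\ref{sec:est} defines the estimator. Section~\ref{sec:theory} states the assumptions and theorems. Section~\ref{sec:ex} computes the gain in examples, and Section~\ref{sec:conc} concludes. The proofs of the theorems are in the appendix.

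\section{Problem Setup}\label{sec:setup}
\subsection{Notation and the Network Mediation Model}
The individuals $1,\dots,n$ have covariates $\bX=(X_i)$, with $X_i\in\mathbb{R}^{d_X}$, and are linked by an undirected network $\bA$. The set $\N(i,r)$ consists of those within path distance $r$ of $i$, and $n(i,r)$ is its size. We condition on $(\bX,\bA)$ throughout and treat it as a deterministic sequence. The $L^2$ norm of a random variable is $\|\cdot\|$, and $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ are entrywise norms. Constants $C$ do not depend on $n$ and may change between occurrences.

Each individual has a binary treatment $D_i$, a binary mediator $M_i$ and a real outcome $Y_i$. The model is that of WX.
\begin{assumption}[Model]\label{as:model}
For unknown functions $h_n,g_n,f_n$,
\begin{gather*}
D_i=h_n(i,\bX,\bA,\nu_i),\qquad M_i(d)=g_n(i,d,\bX,\bA,\omega_i),\\
Y_i(\boldsymbol d,\boldsymbol m)=f_n(i,\boldsymbol d,\boldsymbol m,\bX,\bA,\be).
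\end{gather*}
We observe $M_i=M_i(D_i)$ and $Y_i=Y_i(\boldsymbol D,\boldsymbol M)$. The random vectors $(\varepsilon_i,\omega_i,\nu_i)$ are independent across $i$.
\end{assumption}
Put $W_i=(D_i,M_i)$ and $U_i=(W_i,\varepsilon_i)$. The $U_i$ are independent, and every outcome is a function of $\bU=(U_i)$. A set in a subscript selects a subvector. Let $p_i$ be the law of $W_i$ on $\{0,1\}^2$, and let $\bp=(p_i)$.

\subsection{Causal Estimands}
Let $T_i$ and $S_i$ be known summaries of the treatments and of the mediators of the individuals other than $i$. Let $\mathcal E_i$ be the event $\{T_i=t,S_i=s\}$ for a controlled effect and $\{T_i=t\}$ for a natural effect. For $a\in\{0,1\}^2$ define
\begin{gather*}
I_i(a)=\1\{W_i=a\}\1_{\mathcal E_i},\quad \pi_i(a)=\E I_i(a),\quad \mu_i(a)=\E[Y_i\mid I_i(a)=1],\\
q_i(m\mid d)=\P(M_i=m\mid D_i=d),\quad \mu_i^N(d,d^*)=\sum_m\mu_i(d,m)q_i(m\mid d^*).
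\end{gather*}
For a subpopulation $\J$ of size $j_n$, the target is $\theta_n=j_n^{-1}\sum_{i\in\J}\vartheta_i$, where $\vartheta_i$ is one of
\[
\mu_i(1,m)-\mu_i(0,m),\qquad \mu_i^N(1,0)-\mu_i^N(0,0),\qquad \mu_i^N(1,1)-\mu_i^N(1,0).
\]
By Theorems 1 and 2 of WX, these targets equal the own controlled direct effect (OCDE), the own natural direct effect (ONDE) and the own natural indirect effect (ONIE) under their ignorability conditions. Those conditions hold when $\boldsymbol\nu,\boldsymbol\omega,\be$ are mutually independent. Our results apply to each of the three targets.

\section{Estimation}\label{sec:est}
\subsection{The AIPW Estimator and Its Excess Variance}
The centered AIPW scores of $\mu_i(a)$ and $\mu_i^N(d,d^*)$ are
\begin{gather*}
r_i(a)=I_i(a)[Y_i-\mu_i(a)]/\pi_i(a),\\
r_i^N(d,d^*)=\sum_mq_i(m\mid d^*)r_i(d,m)+\frac{\1\{D_i=d^*\}}{\P(D_i=d^*)}\big[\mu_i(d,M_i)-\mu_i^N(d,d^*)\big].
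\end{gather*}
For $i\in\J$, let $\varphi_i$ be $n/j_n$ times the contrast of scores corresponding to $\vartheta_i$. Put $\varphi_i=0$ for other $i$, and $\Phi=\sum_i\varphi_i$. With $Z_i=(\1\{W_i=a\},I_i(a),I_i(a)Y_i)_a\in\mathbb R^{12}$, we have $\vartheta_i=\Psi(\E Z_i)$ for a fixed rational function $\Psi$. The quotient rule gives
\begin{equation}\label{eq:grad}
\varphi_i=(n/j_n)\nabla\Psi(\E Z_i)^\top(Z_i-\E Z_i),\qquad i\in\J.
\end{equation}
Substituting fitted nuisance functions gives $\widehat\vartheta_i$, $\widehat\varphi_i$ and the estimator of WX,
\[
\widehat\theta_n=j_n^{-1}\sum_{i\in\J}\widehat\vartheta_i+n^{-1}\sum_i\widehat\varphi_i.
\]
In our normalization, their theorem says that $\sqrt n(\widehat\theta_n-\theta_n)/\sigma_n\xrightarrow{d}N(0,1)$, where $\sigma_n^2=\|\Phi\|^2/n$.

For any vector of laws $\bp'$, let $\E_{\bp'}$ denote integration against the corresponding product law of $\bW$. Conditioning on some coordinates means integrating out the others. For a function $G$ of $\bW$ and a function $F$ of $\bU$, define
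\[
Q_{\bp'}G=G-\E_{\bp'}G-\sum_j\big(\E_{\bp'}[G\mid W_j]-\E_{\bp'}G\big),\qquad QF=Q_{\bp}\E[F\mid\bW].
\]
Thus $Q$ is the orthogonal projection onto the functions of $\bW$ that are orthogonal to all additive functions of $W_1,\dots,W_n$. The efficiency bound will turn out to be
\begin{equation}\label{eq:bound}
\sigma_{n,*}^2=\sigma_n^2-\frac{\|Q\Phi\|^2}{n}
=\frac1n\E\,\Var(\Phi\mid\bW)+\frac1n\sum_j\Var\big(\E[\Phi\mid W_j]\big).
\end{equation}

\subsection{The Projected AIPW Estimator}
The estimator subtracts an estimate of $Q\Phi/n$. It has one tuning parameter, a positive integer $k=k_n$, and we always take $k_n=o(n^{1/40})$.

\textit{Neighborhoods.}\quad For an integer $\kappa\geqslant1$ let
\[
\rho_i(\kappa)=\max\{r\in\{0,\dots,\kappa\}: n(j,r)\leqslant\kappa\text{ for all }j\in\N(i,r)\},
\]
and let $B_i^\kappa=\N(i,\rho_i(\kappa))$. The radius shrinks near individuals of high degree. Write $B_i=B_i^k$, and $i\sim j$ if $B_i\cap B_j\neq\varnothing$.

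\textit{Control variates.}\quad A \emph{dictionary} consists of $k$ sums $G_l=\sum_ib_{l,i}$. Each feature $b_{l,i}$ is a known function of $\bW_{B_i}$ with $|b_{l,i}|\leqslant1$, and may depend on $(\bX,\bA)$ in any way. Zero features are allowed. The ideal control variates are $R_l=QG_l$, collected in a vector $R$.

To estimate them, divide the individuals into two halves without using the treatments, mediators or outcomes. For $f=1,2$, train any classifier, for instance a GNN with input $(\bX,\bA)$, on the labels $W_j$ of half $f$. Let $\widehat\bp^{(f)}$ be its fitted laws for all $n$ individuals. Let $\widehat\bp^{[j]}$ be the fit that did not use $W_j$, and let $\widehat\bp$ have coordinates $\widehat p_j=\widehat p^{[j]}_j$. Set
\[
\widehat R_l=G_l-\E_{\widehat\bp}G_l-\sum_j\big(\E_{\widehat\bp^{[j]}}[G_l\mid W_j]-\E_{\widehat\bp^{[j]}}G_l\big).
\]
This is a form of cross-fitting \citep{chern2018}. No buffer between the halves is needed, because the $W_j$ are independent.

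\textit{Coefficients.}\quad Define
\[
\widehat\Sigma_{ll'}=\frac1n\E_{\widehat\bp}\big[(Q_{\widehat\bp}G_l)(Q_{\widehat\bp}G_{l'})\big],\qquad
\widehat c_l=\frac1n\sum_i\widehat\varphi_i\,\E_{\widehat\bp}[Q_{\widehat\bp}G_l\mid\bW_{B_i}].
\]
Let $\widehat\beta$ minimize the convex function $\widehat\Omega(\beta)=\beta^\top\widehat\Sigma\beta-2\widehat c^\top\beta$ over $|\beta|_1\leqslant k$. The projected AIPW estimator and its variance estimator are
\begin{equation}\label{eq:est}
\widetilde\theta_n=\widehat\theta_n-\frac1n\widehat\beta^\top\widehat R,\qquad
\widetilde\sigma_n^2=\frac1n\sum_{i\sim j}\widehat\varphi_i\widehat\varphi_j+\widehat\Omega(\widehat\beta).
\end{equation}
The sum runs over ordered pairs, including $i=j$. All expectations above reduce to sums of integrals over at most $2k$ coordinates.

\subsection{The Pattern Dictionary}
The following dictionary requires no knowledge of the interference. A \emph{type} consists of a radius $r$, a dyadic grid on $\mathbb R^{d_X}$, and an isomorphism class of finite rooted graphs whose vertices are labeled by cubes of the grid. Individual $i$ has this type if the subgraph induced on $\N(i,r)$, rooted at $i$ and labeled by the cubes containing the covariates, belongs to the class. In that case fix an isomorphism $\chi_i$ from a representative of the class onto $\N(i,r)$.

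A \emph{pattern} consists of a type, a radius $\rho\leqslant r$, and values $w_v\in\{0,1\}^2$ for the vertices $v$ within distance $\rho$ of the root. Its feature at $i$ is the indicator that $i\in\J$, that $i$ has the type, that $\rho\leqslant\rho_i(k)$, and that $W_{\chi_i(v)}=w_v$ for all these $v$. There are countably many patterns. Enumerate them once, independently of $n$. The \emph{pattern dictionary} consists of the first $k$.

\section{Asymptotic Theory}\label{sec:theory}
We first give the conditions for asymptotic normality and then those for efficiency.

\textit{Locality, moments and overlap.}\quad The next assumption corresponds to Assumptions 5 and 6(i)--(ii) of WX.
\begin{assumption}\label{as:mom}
There are constants $K_0$ and $c_0,\underline\pi>0$ such that:
(i) $\mathcal E_i$ is determined by $\bW_{\N(i,K_0)\setminus\{i\}}$;
(ii) $\E[|Y_i|^{4+c_0}\mid\bW]\leqslant C$ for all $i$;
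(iii) $p_j(a)\geqslant\underline\pi$ for all $j,a$, $\P(\mathcal E_i)\geqslant\underline\pi$ for $i\in\J$, and $j_n\geqslant\underline\pi n$.
\end{assumption}
It places the vectors $\E Z_i$, $i\in\J$, in a compact box on which $\Psi$ has bounded first and second derivatives.

\textit{Weak dependence.}\quad Define
\begin{gather*}
\Gamma_n(\kappa)=\frac1n\sum_{i\in\J}\Big(\big\|Y_i-\E[Y_i\mid\bU_{B_i^\kappa}]\big\|^2+\1\{\rho_i(\kappa)<K_0\}\Big),\\
\Lambda_n(\kappa)=\sum_{\kappa'\in\{\kappa,2\kappa,4\kappa,\dots\}}\sqrt{\kappa'\,\Gamma_n(\kappa')}.
\end{gather*}
\begin{assumption}\label{as:dep}
$\{1+\Lambda_n(1)\}\Lambda_n(k_n)\to0$.
\end{assumption}
This says that the sets $B_i$ carry almost all of the dependence. It allows the degrees and $\sigma_n$ to diverge. Assumption~\ref{as:ani} below is a primitive sufficient condition.

\textit{First-stage conditions.}\quad Let $e_j=\sum_{f=1}^2|\widehat p_j^{(f)}-p_j|_1$ and $\delta_n^2=n^{-1}\sum_je_j^2$.
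\begin{assumption}\label{as:first}
(i) $\sqrt n(\widehat\theta_n-\theta_n)=\Phi/\sqrt n+o_p(1)$ and $n^{-1}\sum_i(\widehat\varphi_i-\varphi_i)^2=O_p(n^{-1/4})$.
(ii) $k_n^3\delta_n^2=o_p(n^{-1/2})$.
\end{assumption}
Part (i) follows from the moment, overlap, rate and equicontinuity conditions of WX (their Assumptions 6 and 8, or 12 and 13). The expansion is the remainder bound in their proofs, which uses no condition on dependence. For the second statement, $|\widehat\varphi_i-\varphi_i|$ is at most $C(1+|Y_i|)$ times the propensity errors plus $C$ times the regression errors. The propensity errors are bounded, so the Cauchy--Schwarz inequality and their mean squared error rate $o_p(n^{-1/2})$ give the claim. Part (ii) asks for the same rate from the two half-sample fits, up to the factor $k_n^3$. Whenever $\delta_n^2=o_p(n^{-1/2})$, it holds for some $k_n\to\infty$. The correction needs no equicontinuity condition of its own.

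\textit{Asymptotic normality.}\quad The variance achieved by a dictionary is
\begin{equation}\label{eq:ach}
\sigma_{n,k}^2=\min_{|\beta|_1\leqslant k}\frac{\|\Phi-\beta^\top R\|^2}{n}
=\sigma_{n,*}^2+\min_{|\beta|_1\leqslant k}\frac{\|Q\Phi-\beta^\top R\|^2}{n}.
\end{equation}
\begin{theorem}\label{thm:normal}
Let Assumptions \ref{as:model}--\ref{as:first} hold and $\liminf_n\sigma_{n,*}>0$. For every sequence of dictionaries, $\sigma_{n,*}\leqslant\sigma_{n,k}\leqslant\sigma_n$,
\[
\sqrt n(\widetilde\theta_n-\theta_n)/\sigma_{n,k}\xrightarrow{d}N(0,1),\qquad\text{and}\qquad
\widetilde\sigma_n^2/\sigma_{n,k}^2\xrightarrow{p}1.
\]
\end{theorem}
Wald intervals based on \eqref{eq:est} are therefore valid and asymptotically no longer than AIPW intervals, however poorly the dictionary is chosen. The zero dictionary returns the AIPW estimator. The variance estimator does not require bounded outcomes.

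\textit{Approximate neighborhood interference.}\quad For the efficiency results we consider sparse networks.
\begin{assumption}\label{as:ani}
There are $\alpha>3/2$ and a nondecreasing function $V$, with $V(r)\geqslant r+1$ and $V(r+1)\leqslant CV(r)$, such that for all $n$ and all integers $r\geqslant0$:
(i) $n^{-1}\sum_in(i,2r)^2\leqslant V(r)^2$;
(ii) for each $i$ there is a function $Y_{i,r}$ of $\bU_{\N(i,r)}$ with $\E[|Y_i-Y_{i,r}|\mid\bW]\leqslant CV(r)^{-\alpha}$.
\end{assumption}
Part (ii) is Assumption 7 of WX with coefficient $\gamma_n(r)=CV(r)^{-\alpha}$. By Lemma~\ref{lem:ani}, Assumption~\ref{as:dep} then holds for every $k_n\to\infty$.

In the two standard growth regimes this asks for less decay than WX do. Their Assumption 9 requires radii $v_n$ with $n^{-1}\sum_in(i,v_n)^2=o(n)$ and $\gamma_n(v_n/4)=o(n^{-3/2})$. If $n(i,r)\asymp\min\{e^{ar},n\}$ and $\gamma_n(r)=e^{-ur}$, this forces $u>12a$, whereas we need $u>3a$. If $n(i,r)\asymp\min\{(1+r)^a,n\}$ with $a\geqslant1$ and $\gamma_n(r)=(1+r)^{-u}$, it forces $u>3a$, whereas we need $u>3a/2$. The conditions are not nested in general, since WX allow some networks whose degrees grow faster than $n^{1/40}$.

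\textit{Similar individuals.}\quad To learn $Q\Phi$ from one network, information must be pooled across individuals.
\begin{assumption}\label{as:sim}
(i) The empirical distributions of $X_1,\dots,X_n$ are tight.
(ii) For each $\eta>0$ there are $r$, $\delta>0$ and, for all large $n$, a set $\mathcal G_n$ of at least $(1-\eta)n$ individuals with the following property. Let $i,i'\in\mathcal G_n$, and let $\chi:\N(i,r)\to\N(i',r)$ be an isomorphism of the induced subgraphs with $\chi(i)=i'$ and $\max_j|X_j-X_{\chi(j)}|_\infty\leqslant\delta$. Then $|p_i-p_{i'}|_1\leqslant\eta$. Moreover, whenever $w_j=w'_{\chi(j)}$ for all $j\in\N(i,r)$,
\[
\big|\E[Y_i\mid\bW=\bw]-\E[Y_{i'}\mid\bW=\bw']\big|\leqslant\eta,\qquad
\1_{\mathcal E_i}(\bw)=\1_{\mathcal E_{i'}}(\bw').
\]
\end{assumption}
This combines continuity with the permutation invariance that motivates GNNs. It involves no modulus of continuity and does not require the mappings $T_i,S_i$ to be correctly specified. Section~\ref{sec:ex} shows that it cannot simply be dropped.
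\begin{theorem}\label{thm:attain}
Let Assumptions \ref{as:model}, \ref{as:mom}, \ref{as:ani} and \ref{as:sim} hold, and let $k_n\to\infty$. With the pattern dictionary, $\sigma_{n,k}^2-\sigma_{n,*}^2\to0$. If also Assumption~\ref{as:first} holds and $\liminf_n\sigma_{n,*}>0$, then
\[
\sqrt n(\widetilde\theta_n-\theta_n)/\sigma_{n,*}\xrightarrow{d}N(0,1).
\]
\end{theorem}

\textit{The efficiency bound.}\quad Call $\ell$ a \emph{loss} if $\ell(x)$ is a nonnegative, nondecreasing, lower semicontinuous function of $|x|$. Let $\mathsf Z$ be standard normal.
\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:model}, \ref{as:mom} and \ref{as:ani} hold and $\liminf_n\sigma_{n,*}>0$. For each $\eta\in(0,1)$ there are data generating processes $\P_{n,h}$, $h\in\mathbb R$, on the same $(\bX,\bA)$ and with effects $\theta_{n,h}$, such that $\P_{n,0}$ gives the true law of the data and the following hold.

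(i) For each $h$, the processes have mutually independent $\boldsymbol\nu,\boldsymbol\omega,\be$ and satisfy Assumptions \ref{as:model}, \ref{as:mom} and \ref{as:ani}, possibly with other constants. They inherit each of Assumptions \ref{as:first} and \ref{as:sim} from the true process.

(ii) For every estimator sequence $\check\theta_n$ and every loss $\ell$,
\[
\sup_{\mathcal H\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal H}\
\E_{n,h}\,\ell\bigg(\frac{\sqrt n(\check\theta_n-\theta_{n,h})}{\sigma_{n,*}}\bigg)\geqslant\E\,\ell\big((1-\eta)\mathsf Z\big).
\]

(iii) If the true process satisfies the assumptions of Theorem~\ref{thm:normal}, then $\sqrt n(\widetilde\theta_n-\theta_{n,h})/\sigma_{n,k}\xrightarrow{d}N(0,1)$ under $\P_{n,h}$ for every $h$.
\end{theorem}
Since $\eta$ is arbitrary, the estimator of Theorem~\ref{thm:attain} attains the lower bound for every bounded loss. By \eqref{eq:bound}, the AIPW estimator is efficient if and only if $\|Q\Phi\|^2=o(n)$.

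\section{Examples}\label{sec:ex}
In all three examples, $\J$ contains everyone and $\mathcal E_i$ is the sure event, as in the application of WX. The covariates are constant, the $W_i$ are uniform on $\{0,1\}^2$, and the $\varepsilon_i$ are $N(0,v)$ and independent of $\bW$. Write $x_i=2D_i-1$ and $J_i=\1\{M_i=m\}$.

\textit{Linear spillover.}\quad On a cycle, let $Y_i=D_i+M_i+x_{i-1}+x_{i+1}+\varepsilon_i$. For the OCDE,
\[
\varphi_i=4x_iJ_i(x_{i-1}+x_{i+1}+\varepsilon_i),\qquad Q\Phi=4\sum_ix_ix_{i+1}(J_i+J_{i+1}).
\]
Hence $\sigma_n^2=8v+24$ and $\sigma_{n,*}^2=8v$. The single feature $x_iJ_i(x_{i-1}+x_{i+1})/2$ attains the bound once $k\geqslant8$. At $v=1$ the confidence interval is halved, and the ratio of variances is unbounded as $v\to0$.

\textit{A faster rate.}\quad Let $n=k^{50}$, and let the network consist of disjoint cliques of size $k$. Let $Y_i=\prod_{j:A_{ij}=1}x_j+\varepsilon_i$. For the OCDE, each clique contributes $4(\sum_iJ_i)\prod_ix_i$ to $Q\Phi$. Therefore $\sigma_n^2=8v+4(k+1)$ and $\sigma_{n,*}^2=8v$. Here $\Lambda_n(k)=0$, and the feature $J_i\prod_{j\in B_i}x_j$ attains $\sigma_{n,*}^2$. Under Assumption~\ref{as:first}, AIPW has error of order $n^{-49/100}$, while the projected estimator with this feature has error of order $n^{-1/2}$.

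\textit{Natural effects and the need for pooling.}\quad Let the network consist of pairs $\{i,i'\}$, let $v=1$, and let
\[
Y_i=\theta x_i/2+\varsigma_i(2M_{i'}-1)+\varepsilon_i
\]
with fixed signs $\varsigma_i$. The ONDE is $\theta$ and $\varphi_i=2x_i\{\varsigma_i(2M_{i'}-1)+\varepsilon_i\}$, so $\sigma_n^2=8$ and $\sigma_{n,*}^2=4$. If all signs agree, Theorem~\ref{thm:attain} applies. Mediator spillover alone thus makes AIPW inefficient.

For arbitrary unknown signs, Assumption~\ref{as:sim} can fail, and the bound is unattainable. Suppose that $\sqrt n(\check\theta_n-\theta)\xrightarrow{d}N(0,4)$ for every sequence of sign vectors and every $\theta=h/\sqrt n$. The convergence is then uniform over the signs, so it also holds for independent uniform signs. With such signs, the variables $Y_i-\theta x_i/2$ are independent of $\bW$ and of each other, with law $\frac12N(1,1)+\frac12N(-1,1)$. The Fisher information of this law for location is the mean of $\tanh^2$, a number $\mathcal I<1$. The convolution theorem requires a limiting variance of at least $4/\mathcal I>4$, a contradiction.

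\section{Conclusion}\label{sec:conc}
The variance of the network AIPW estimator contains a component that can be removed without modeling the interference. On sparse networks, what remains is the efficiency bound for own controlled and natural effects, and the projected estimator attains it with valid standard errors.

Several questions remain. We have kept the first-stage conditions of WX and have not verified them for a particular GNN. The exponents $1/40$ and $3/2$ are not optimized. The pattern dictionary is an asymptotic device, and the finite-sample choice of features has not been studied here. Finally, the bound treats the propensities as unknown, and allowing a mediator to respond to the treatments of others would require a different analysis.

\begin{appendices}
\section{Proofs}
\subsection{Auxiliary Results}
We use two published results.

\textbf{Normal approximation} \citep[Theorem 3.6]{ross2011}. Let centered variables $\xi_a$ have a dependency graph whose closed neighborhoods have at most $N$ vertices, and let $s^2=\Var(\sum_a\xi_a)>0$. The Wasserstein distance between $\sum_a\xi_a/s$ and $N(0,1)$ is at most
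\begin{equation}\label{eq:stein}
N^2s^{-3}\sum_a\E|\xi_a|^3+CN^{3/2}s^{-2}\Big(\sum_a\E\xi_a^4\Big)^{1/2}.
\end{equation}

\textbf{H\'ajek--Le Cam theory} \citep[Sections 3.10--3.11]{vaart1996}. Suppose that, under $\P_{n,0}$ and for every $h$,
\[
\log(d\P_{n,h}/d\P_{n,0})=h\mathsf Z_n-h^2/2+o_p(1),\qquad \mathsf Z_n\xrightarrow{d}N(0,1).
\]
Then $\P_{n,h}$ is contiguous to $\P_{n,0}$. If $(\Xi_n,\mathsf Z_n)$ has a centered normal limit with covariance $c$, the limit of $\Xi_n$ under $\P_{n,h}$ is shifted by $hc$ (third lemma). Suppose further that $a_n(\theta_{n,h}-\theta_{n,0})\to h$. Then every estimator and loss satisfy
\[
\sup_{\mathcal H\text{ finite}}\liminf_n\max_{h\in\mathcal H}\E_{n,h}\ell\big(a_n(\check\theta_n-\theta_{n,h})\big)\geqslant\E\ell(\mathsf Z)
\]
(minimax theorem). A limit law of $a_n(\check\theta_n-\theta_{n,h})$ under $\P_{n,h}$ that does not depend on $h$ has variance at least one (convolution theorem).

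\begin{lemma}\label{lem:sets}
The set $B_i^\kappa$ contains $i$, increases with $\kappa$, and has at most $\kappa$ elements. Each individual belongs to at most $\kappa$ of the sets $B_1^\kappa,\dots,B_n^\kappa$. In particular, each $i$ has at most $k^2$ indices $j\sim i$.
\end{lemma}
\begin{proof}
The first sentence follows from the definition. Fix $j$, and let $\rho$ be the largest $\rho_i(\kappa)$ among the $i$ with $j\in B_i^\kappa$. All these $i$ lie in $\N(j,\rho)$. The definition of $\rho_i(\kappa)$ at the maximizer gives $n(j,\rho)\leqslant\kappa$.
\end{proof}

Let $F=(F_a)$ be a finite array of square integrable functions of $\bU$. Write $F_a=\sum_AF_{a,A}$ for the Hoeffding decomposition, in which $A$ ranges over sets of individuals, $F_{a,A}$ depends on $\bU_A$, and components with different $A$ are orthogonal. Define the seminorm
\[
\tn{F}^2=\sum_{A\neq\varnothing}\Big(\sum_a\|F_{a,A}\|\Big)^2.
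\]
Call $(F_i)_{i\leqslant n}$ \emph{admissible} if it vanishes off $\J$ and, on $\J$, is affine in $Y_i$ with coefficients that are uniformly bounded functions of $\bW_{\N(i,K_0)}$. The array $\varphi$ is admissible, as is each coordinate of $Z_i\1\{i\in\J\}$. Put $F_i^\kappa=\E[F_i\mid\bU_{B_i^\kappa}]$ and $\Phi^\kappa=\sum_i\varphi_i^\kappa$.

Part (ii) of the next lemma is a form of the variance drop inequality of \citet{madiman2007}. The telescoping in part (iii) is familiar from the theory of functions of independent variables \citep{wu2005}.
\begin{lemma}\label{lem:norm}
(i) $\sum_{a,b}|\Cov(F_a,F'_b)|\leqslant\tn{F}\,\tn{F'}$.

(ii) If each $U_j$ enters at most $\kappa$ of the $F_a$, then $\tn{F}^2\leqslant\kappa\sum_a\Var(F_a)$.

(iii) Under Assumption~\ref{as:mom}, an admissible array satisfies
\begin{gather*}
\sum_i\|F_i-F_i^\kappa\|^2\leqslant Cn\Gamma_n(\kappa),\qquad \tn{F-F^\kappa}\leqslant C\sqrt n\,\Lambda_n(\kappa),\\
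\tn{F}\leqslant C\sqrt n\{1+\Lambda_n(1)\}.
\end{gather*}
\end{lemma}
\begin{proof}
For (i), use $|\Cov(F_a,F_b')|\leqslant\sum_{A\ne\varnothing}\|F_{a,A}\|\|F'_{b,A}\|$ and apply Cauchy--Schwarz in $A$. For (ii), at most $\kappa$ of the $F_{a,A}$ are nonzero for a given $A\neq\varnothing$, so Cauchy--Schwarz in $a$ applies.

For (iii), $\|F_i-F_i^\kappa\|$ is at most $C\|Y_i-Y_i^\kappa\|$ if $\rho_i(\kappa)\geqslant K_0$, and at most $C$ otherwise. This gives the first bound. Since $\|F_i^{2\kappa}-F_i^\kappa\|\leqslant\|F_i-F_i^\kappa\|$, part (ii) and Lemma~\ref{lem:sets} give $\tn{F^{2\kappa}-F^\kappa}^2\leqslant Cn\kappa\Gamma_n(\kappa)$. Sum the square roots over $\kappa,2\kappa,\dots$. If $\Lambda_n(\kappa)<\infty$, the first bound shows that this telescoping series converges to $F-F^\kappa$. The last bound follows from the second at $\kappa=1$ and from (ii).
\end{proof}

\begin{lemma}\label{lem:ani}
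Under Assumptions \ref{as:model}, \ref{as:mom} and \ref{as:ani}, the variables $\Delta_{i,r}=Y_i-\E[Y_i\mid\bU_{\N(i,r)}]$ satisfy
\[
\E[|\Delta_{i,r}|\mid\bW]\leqslant CV(r)^{-\alpha},\qquad \E[\Delta_{i,r}^4\mid\bW]\leqslant C.
\]
Moreover, $\Lambda_n(\kappa)\leqslant C\kappa^{-(b-1)/2}$ with $b=\min\{2\alpha/3,3/2\}>1$.
\end{lemma}
\begin{proof}
Independence gives $\E[\E[F\mid\bU_B]\mid\bW]=\E[F\mid\bW_B]$ for any integrable $F$. Also, $\Delta_{i,r}$ is unchanged if $Y_i$ is replaced by $Y_i-Y_{i,r}$. Jensen's inequality now yields both displayed bounds. By H\"older's inequality,
\[
\|\Delta_{i,r}\|^2\leqslant(\E|\Delta_{i,r}|)^{2/3}(\E\Delta_{i,r}^4)^{1/3}\leqslant CV(r)^{-b}.
\]
Hence $\Gamma_n(\kappa)\leqslant Cn^{-1}\sum_iV(\rho_i)^{-b}$, where $\rho_i=\rho_i(\kappa)$.

Suppose $V(\rho_i)\leqslant x\leqslant\kappa$, and let $r_x=\max\{r:V(r)\leqslant x\}$. Then $\rho_i<\kappa$, so some $j\in\N(i,\rho_i+1)$ has $n(j,\rho_i+1)>\kappa$. Thus $n(i,2r_x+2)>\kappa$. By Markov's inequality, the fraction of such $i$ is at most $V(r_x+1)^2/\kappa^2\leqslant Cx^2/\kappa^2$. Since $b<2$,
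\[
\Gamma_n(\kappa)\leqslant C\int_0^\infty x^{-b-1}\min\{x^2/\kappa^2,1\}\,dx\leqslant C\kappa^{-b}.
\]
Summing a geometric series completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}
The inequalities between the variances follow from \eqref{eq:ach}. We repeatedly use the following fact, obtained by changing one marginal at a time. If a function of $\bW_B$ is bounded by one, its integrals under $\bp'$ and $\bp$ differ by at most $\sum_{j\in B}|p'_j-p_j|_1$. The same holds with some coordinates held fixed.

\textbf{Step 1: The control variates.} Fix $l$. Let $\nabla_j(\bp')\in\mathbb R^4$ have coordinates $\sum_{i:j\in B_i}\E_{\bp'}[b_{l,i}\mid W_j=a]$, and let $\1_{W_j}$ be the indicator vector of $W_j$. Then
\[
\E_{\bp'}[G_l\mid W_j]-\E_{\bp'}G_l=(\1_{W_j}-p_j')^\top\nabla_j(\bp').
\]
Let $\bp^j$ agree with $\widehat\bp$ in the coordinates before $j$ and with $\bp$ in the others. Telescoping gives $\E_{\widehat\bp}G_l-\E_{\bp}G_l=\sum_j(\widehat p_j-p_j)^\top\nabla_j(\bp^j)$. Therefore
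\begin{align*}
R_l-\widehat R_l={}&\sum_j(\widehat p_j-p_j)^\top\{\nabla_j(\bp^j)-\nabla_j(\widehat\bp^{[j]})\}\\
&+\sum_j(\1_{W_j}-p_j)^\top\{\nabla_j(\widehat\bp^{[j]})-\nabla_j(\bp)\}.
\end{align*}
The symmetric matrix $K_{jj'}=\#\{i:j,j'\in B_i\}$ has row sums, and hence operator norm, at most $k^2$. With $e'_j=|p_j'-p_j|_1$ we have $|\nabla_j(\bp')-\nabla_j(\bp)|_\infty\leqslant(Ke')_j$. The first sum is thus at most $2e^\top Ke\leqslant2k^2n\delta_n^2$ in absolute value.

Split the second sum by halves. Given the fit trained on one half, the terms of the other half are independent and centered. Their sum has conditional second moment at most $4k^4|e'|_2^2$, where $e'$ is the error vector of that fit and $|e'|_2^2=O_p(n^{1/2})$. Sum over $l\leqslant k$ and apply Chebyshev's inequality conditionally. This gives
\begin{equation}\label{eq:cv}
k|\widehat R-R|_\infty\leqslant2k^3n\delta_n^2+O_p(k^{7/2}n^{1/4})=o_p(\sqrt n).
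\end{equation}

\textbf{Step 2: The criterion.} Put $u_{l,i}=\E[R_l\mid\bW_{B_i}]$, and let $\widehat u_{l,i}$ be its version under $\widehat\bp$. Define $\Sigma=\E[RR^\top]/n$, $c_l=n^{-1}\sum_i\E[\varphi_iu_{l,i}]$ and $\Omega(\beta)=\beta^\top\Sigma\beta-2c^\top\beta$. Since $u_{l,i}=\E[R_l\mid\bU_{B_i}]$, we have $c_l=\E[\Phi^kR_l]/n$. Hence
\begin{equation}\label{eq:omega}
n\Omega(\beta)=\|\Phi^k-\beta^\top R\|^2-\|\Phi^k\|^2.
\end{equation}

Let $\bar e_i=\sum_{j\in B_i}e_j$, so that $n^{-1}\sum_i\bar e_i^2\leqslant k^2\delta_n^2$. The function $Q_{\bp'}b_{l,i}$ depends only on $\bW_{B_i}$, is centered under $\bp'$, and is bounded by $4k$. Also $|Q_{\widehat\bp}b_{l,i}-Q_{\bp}b_{l,i}|\leqslant3k\bar e_i$. Only pairs $i\sim j$ contribute to $n\widehat\Sigma_{ll'}$ and $n\Sigma_{ll'}$, and their contributions differ by at most $Ck^2(\bar e_i+\bar e_j)$. Thus $|\widehat\Sigma-\Sigma|_\infty\leqslant Ck^5\delta_n$.

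Likewise, $|u_{l,i}|,|\widehat u_{l,i}|\leqslant4k^3$ and $|\widehat u_{l,i}-u_{l,i}|\leqslant7k\sum_{j\sim i}\bar e_j$. The last bound has root mean square at most $7k^4\delta_n$. By Cauchy--Schwarz,
\[
\max_l\Big|\widehat c_l-\frac1n\sum_i\varphi_iu_{l,i}\Big|=O_p(k^3n^{-1/8}+k^4n^{-1/4}).
\]
For $\kappa\geqslant k$ we have $(\varphi_iu_{l,i})^\kappa=\varphi_i^\kappa u_{l,i}$. The telescoping argument of Lemma~\ref{lem:norm}, started at $k$, bounds the standard deviation of $\sum_i\varphi_iu_{l,i}$ by $Ck^3\sqrt n\{\sqrt k+\Lambda_n(k)\}$. Taking the maximum over $l$ costs a factor $\sqrt k$. It follows that $|\widehat c-c|_\infty=O_p(k^3n^{-1/8})$.

Let $\eta_n=\sup_{|\beta|_1\leqslant k}|\widehat\Omega(\beta)-\Omega(\beta)|$. Since $k=o(n^{1/40})$,
\[
k\eta_n=O_p(k^8n^{-1/4}+k^5n^{-1/8})=o_p(1).
\]

\textbf{Step 3: Linearization.} Let $\beta_n$ minimize $\Omega$ over $|\beta|_1\leqslant k$. First-order optimality on this convex set gives
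\[
(\widehat\beta-\beta_n)^\top\Sigma(\widehat\beta-\beta_n)\leqslant\Omega(\widehat\beta)-\Omega(\beta_n)\leqslant2\eta_n.
\]
The vector $R$ lies in the range of $\Sigma$ almost surely, and $\E[R^\top\Sigma^+R]\leqslant nk$ for the pseudoinverse $\Sigma^+$. Hence $|(\widehat\beta-\beta_n)^\top R|^2\leqslant2\eta_nR^\top\Sigma^+R=o_p(n)$. Lemma~\ref{lem:norm} and Assumption~\ref{as:dep} give $\|\Phi-\Phi^k\|=o(\sqrt n)$. Together with \eqref{eq:cv} and Assumption~\ref{as:first}(i), this yields
\begin{equation}\label{eq:lin}
\sqrt n(\widetilde\theta_n-\theta_n)=\Xi/\sqrt n+o_p(1),\qquad \Xi=\Phi^k-\beta_n^\top R.
\end{equation}
By \eqref{eq:ach}, \eqref{eq:omega} and the triangle inequality, $\|\Xi\|/\sqrt n=\sigma_{n,k}+o(1)$. This is bounded away from zero.

\textbf{Step 4: Normality.} The variable $\Xi$ is the sum over $i$ of $\varphi_i^k-\sum_l\beta_{n,l}Qb_{l,i}$. These terms are centered functions of $\bU_{B_i}$ with $L^4$ norm at most $Ck^2$. The bound \eqref{eq:stein} with $N=k^2$ is $O(k^{10}/\sqrt n)=o(1)$. This proves the first limit.

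\textbf{Step 5: The variance estimator.} Let $s_n=n^{-1}\sum_{i\sim j}\varphi_i\varphi_j$. The matrix $(\1\{i\sim j\})$ has operator norm at most $k^2$. Replacing $\varphi$ by $\widehat\varphi$ therefore changes $s_n$ by $O_p(k^2n^{-1/8})=o_p(1)$.

Choose $\kappa\in\{k,2k,4k,\dots\}$ with $k^4\leqslant\kappa<2k^4$, and let $s_n'$ be $s_n$ with $\varphi^\kappa$ in place of $\varphi$. Then
\[
\E|s_n-s_n'|\leqslant Ck^2\Gamma_n(\kappa)^{1/2}\leqslant C\Lambda_n(k)\to0.
\]
There are at most $nk^2$ products in $s'_n$, each of bounded variance, and each $U_j$ enters at most $2\kappa k^2$ of them. Lemma~\ref{lem:norm} gives $\Var(s_n')\leqslant Ck^8/n$. Thus $s_n-\E s_n=o_p(1)$.

Finally, $\|\Phi^k\|^2=\sum_{i\sim j}\E[\varphi_i^k\varphi_j^k]$. By Lemma~\ref{lem:norm} and Assumption~\ref{as:dep},
\[
\big|\E s_n-\|\Phi^k\|^2/n\big|\leqslant n^{-1}\tn{\varphi-\varphi^k}\big(2\tn{\varphi}+\tn{\varphi-\varphi^k}\big)\to0.
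\]
Since $|\widehat\Omega(\widehat\beta)-\Omega(\beta_n)|\leqslant\eta_n$, equation \eqref{eq:omega} gives $\widetilde\sigma_n^2=\|\Xi\|^2/n+o_p(1)$. The second limit follows. \qed

\subsection{Proof of Theorem \ref{thm:attain}}
Fix an integer $\kappa$ and $\eta\in(0,1)$. The constants $C$ in this proof depend on neither. By Cauchy--Schwarz and Assumption~\ref{as:ani}(i), any set $\mathcal S$ of at most $\epsilon n$ individuals satisfies
\begin{equation}\label{eq:spread}
\#\{i:\N(i,r)\cap\mathcal S\neq\varnothing\}\leqslant\sum_{j\in\mathcal S}n(j,r)\leqslant V(r)\sqrt\epsilon\,n.
\end{equation}

\textbf{Step 1: Typical individuals.} Let $(r_1,\delta^{(1)},\mathcal G^1_n)$ be supplied by Assumption~\ref{as:sim} at tolerance $\eta$. Its property survives an increase of the radius, so take $r_1\geqslant\kappa$. Let $(r_2,\delta^{(2)},\mathcal G_n^2)$ be supplied at tolerance $\eta^2/V(r_1)^2$. Consider types of radius $2r_1+r_2$ on a fixed grid of mesh at most $\min\{\delta^{(1)},\delta^{(2)}\}$.

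By Markov's inequality, tightness and \eqref{eq:spread}, the size and the covariates of $\N(i,2r_1+r_2)$ are bounded for all but $\eta n$ individuals. A finite list of types, independent of $n$, covers these individuals. Call $i$ \emph{typical} if its type is listed, $i\in\mathcal G_n^1$, $n(i,r_1)\leqslant V(r_1)/\eta$, and $\N(i,r_1)\subseteq\mathcal G_n^2$. At most $4\eta n$ individuals are not typical.

\textbf{Step 2: Comparison within a type.} The subgraph on $\N(i,2\kappa)$ determines $\rho_i(\kappa)$, so this radius is constant within a type. Let $i,i'\in\J$ be typical and of the same type, and let $\chi=\chi_{i'}\circ\chi_i^{-1}$. For $j\in\N(i,r_1)$, the map $\chi$ restricts to an isomorphism from $\N(j,r_2)$ onto $\N(\chi(j),r_2)$. Hence
\[
\sum_{j\in\N(i,r_1)}|p_j-p_{\chi(j)}|_1\leqslant\eta.
\]
Two copies of $\bW$ can thus be coupled to match through $\chi$ on $\N(i,r_1)$ with probability at least $1-\eta$. This remains true given matching values on $B_i^\kappa$ and $B_{i'}^\kappa$. The functions $\E[Z_i\mid\bW]$ and $\E[Z_{i'}\mid\bW]$ are bounded, and differ by at most $\eta$ at matching arguments. So $|\E Z_i-\E Z_{i'}|_\infty\leqslant C\eta$, and the same bound holds for the conditional means given matching values on $B_i^\kappa$ and $B_{i'}^\kappa$. By \eqref{eq:grad}, the bounded functions $\psi_i=\E[\varphi_i\mid\bW_{B_i^\kappa}]$ and $\psi_{i'}$ differ by at most $C\eta$ at matching arguments.

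\textbf{Step 3: Approximation.} For each listed type with a typical member in $\J$, choose one such member $i_0$. Give each pattern of that type with radius $\rho_{i_0}(\kappa)$ the corresponding value of $\psi_{i_0}$ as its coefficient. Give all other patterns the coefficient zero. Only a fixed finite set of patterns is used and the coefficients are bounded. For large $n$ these patterns belong to the dictionary, $k_n\geqslant\kappa$, and $|\beta|_1\leqslant k_n$.

The difference $\psi_i-\sum_l\beta_lb_{l,i}$ is a function of $\bW_{B_i^\kappa}$. It is bounded by $C$, and by $C\eta$ for typical $i$. Since $Q\Phi^\kappa=Q\sum_i\psi_i$ and $\|QF\|^2\leqslant\Var(F)$, Lemma~\ref{lem:norm} and \eqref{eq:ach} give
\[
\sigma_{n,k}^2-\sigma_{n,*}^2\leqslant C\Lambda_n(\kappa)^2+C\kappa\eta
\]
for large $n$. Take the limit superior in $n$, then let $\eta\to0$, and then let $\kappa\to\infty$ using Lemma~\ref{lem:ani}. The limit law follows from Theorem~\ref{thm:normal}. \qed

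\subsection{Proof of Theorem \ref{thm:lower}}
Without changing the law of $U_j$, we can generate $\varepsilon_j$ as a function of $W_j$ and an independent uniform variable. Absorbing this function into $f_n$ preserves the law of the data and Assumptions \ref{as:mom} and \ref{as:ani}. We may therefore assume that the $\varepsilon_j$ are uniform on $[0,1]$ and independent of $\bW$. By Lemmas \ref{lem:norm} and \ref{lem:ani}, $\sigma_n$ is bounded.

\textbf{Step 1: A bounded local score.} Let $\bar\varphi_i$ be $\varphi_i$ clipped to $[-\kappa,\kappa]$. Put
\[
F_i=\E[\bar\varphi_i\mid\bU_{B_i^\kappa}]-\E\bar\varphi_i,\qquad F=\sum_iF_i,\qquad H=F-QF.
\]
Since $\|\varphi_i-\bar\varphi_i\|^2\leqslant C/\kappa^2$, Lemma~\ref{lem:norm} gives $\|\Phi-F\|\leqslant C\sqrt n\{\Lambda_n(\kappa)+\kappa^{-1/2}\}$. Fix $\kappa$ so large that this is at most $\eta\sqrt n\sigma_{n,*}/2$ for all large $n$. From now on constants may depend on $\kappa$ and $h$.

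The variable $H$ is within $\eta\sqrt n\sigma_{n,*}/2$ of $\Phi-Q\Phi$ and is orthogonal to the range of $Q$. Hence $\|H\|\asymp\sqrt n$ and
\begin{equation}\label{eq:lambda}
\lambda_n:=\frac{\E[\Phi H]}{\sqrt n\|H\|}=\frac{\E[(\Phi-Q\Phi)H]}{\sqrt n\|H\|}\geqslant(1-\eta)\sigma_{n,*}.
\end{equation}

Let $\mathcal C_j$ be the union of the sets $B_i^\kappa$ that contain $j$. Then $|\mathcal C_j|\leqslant\kappa^2$, $\mathcal C_j\subseteq\N(j,2\kappa)$, and the relation $j'\in\mathcal C_j$ is symmetric. Color the individuals greedily with $\kappa^2$ colors so that the color of $j$ does not recur in $\mathcal C_j$. Relabel the individuals in order of color, and define
\[
\xi_j=\E[F\mid W_j],\qquad
\zeta_j=\E[F\mid\bW,\varepsilon_1,\dots,\varepsilon_j]-\E[F\mid\bW,\varepsilon_1,\dots,\varepsilon_{j-1}].
\]
These $2n$ variables are centered, orthogonal, and sum to $H$. Only the $F_i$ with $j\in B_i^\kappa$ contribute to $\xi_j$ and $\zeta_j$. Both are therefore bounded by $4\kappa^2$. Moreover, $\zeta_j$ depends only on $\bW_{\mathcal C_j}$, on $\varepsilon_j$, and on the errors in $\mathcal C_j$ of smaller color.

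\textbf{Step 2: The alternatives.} For large $n$, let $\P_{n,h}$ have density $L=L_1L_2$ with respect to the law of $\bU$, where
\[
L_1=\prod_j\Big(1+\frac{h\xi_j}{\|H\|}\Big),\qquad L_2=\prod_j\Big(1+\frac{h\zeta_j}{\|H\|}\Big).
\]
For the finitely many other $n$ take $L=1$. Under $\P_{n,h}$ the $W_j$ are independent, with laws $p_j(1+h\xi_j/\|H\|)$. Given $\bW$ and the earlier errors, $\varepsilon_j$ has density $1+h\zeta_j/\|H\|$.

Each factor is $1+O(n^{-1/2})$ and has conditional mean one. For any fixed real $x$, its $x$th power has conditional mean $1+O(1/n)$. Thus
\begin{equation}\label{eq:Lmom}
\E L_1^x\leqslant C_x,\qquad \E[L_2^x\mid\bW]\leqslant C_x.
\end{equation}
The sum $\sum_j(\xi_j^2+\zeta_j^2)$ has mean $\|H\|^2$, and variance $O(n)$ by Lemma~\ref{lem:norm}. Expanding the logarithm and applying \eqref{eq:stein},
\begin{equation}\label{eq:lan}
\log L=hH/\|H\|-h^2/2+o_p(1),\qquad H/\|H\|\xrightarrow{d}N(0,1).
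\end{equation}

\textbf{Step 3: The alternatives belong to the model.} Take independent uniform variables $\nu_j,\omega_j,\varepsilon_j'$. Generate $D_j$ and $M_j(d)$ by thresholding $\nu_j$ and $\omega_j$ at the perturbed values of $\P(D_j=1)$ and $q_j(1\mid d)$. For each $\bw$, generate $\varepsilon_1,\varepsilon_2,\dots$ in order, by applying to $\varepsilon_j'$ the conditional quantile function from Step 2 at $\bW=\bw$. This defines a map $\be(\bw,\be')$. Take $f_n(i,\bw,\bX,\bA,\be(\bw,\be'))$ as the new potential outcome. The resulting model has mutually independent errors and generates $\P_{n,h}$.

By induction on the color, $\varepsilon_j(\bw,\be')$ depends only on the coordinates in $\N(j,r_0)$, where $r_0=2\kappa^3$. Hence $Y_i-\Delta_{i,r}$ is a function of $(\bW,\be')$ on $\N(i,r+r_0)$. For $x\in(0,1)$, H\"older's inequality, \eqref{eq:Lmom} and Lemma~\ref{lem:ani} give
\begin{equation}\label{eq:newani}
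\begin{aligned}
\E_{n,h}[|\Delta_{i,r}|\mid\bW]
&\leqslant\E[|\Delta_{i,r}|\mid\bW]^x\,\E\big[L_2^{1/(1-x)}|\Delta_{i,r}|\mid\bW\big]^{1-x}\\
&\leqslant CV(r)^{-x\alpha}\leqslant CV(r+r_0)^{-x\alpha}.
\end{aligned}
\end{equation}
Choose $x$ with $x\alpha>3/2$. This verifies Assumption~\ref{as:ani} at radii at least $r_0$, and the zero approximation serves at smaller radii. H\"older's inequality also gives Assumption~\ref{as:mom}(ii) with $c_0/2$. Overlap follows from $\P(\mathcal A)^2\leqslant\P_{n,h}(\mathcal A)\,\E L^{-1}$, which holds for every event $\mathcal A$.

For Assumption~\ref{as:sim}, the laws $p_j$ move by $O(n^{-1/2})$. Given $\bW=\bw$, each error has conditional density at least $1-Cn^{-1/2}$. The errors can therefore be coupled with independent uniform variables so that each coordinate differs with probability at most $Cn^{-1/2}$. Apply this coupling and Cauchy--Schwarz to $Y_i-\Delta_{i,r}$, and apply \eqref{eq:newani} to $\Delta_{i,r}$. For every $r$ we obtain
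\[
\max_{\bw}\big|\E_{n,h}[Y_i\mid\bW=\bw]-\E[Y_i\mid\bW=\bw]\big|
\leqslant CV(r)^{-3/2}+C\{n(i,r)/\sqrt n\}^{1/2}.
\]
Taking $r$ and then $n$ large makes this arbitrarily small for all but an arbitrarily small fraction of individuals. So Assumption~\ref{as:sim} is inherited.

\textbf{Step 4: The change in the effect.} For $i\in\J$ let $z_i=\E_{n,h}Z_i-\E Z_i=\Cov(L,Z_i)$. Sums over $i$ in this step and the next run over $\J$. We claim that
\begin{equation}\label{eq:shift}
\sum_i|z_i|_2^2=o(\sqrt n).
\end{equation}
Work with one coordinate of $Z_i$, and let $\kappa'=\lceil n^{1/4}\rceil$. Put $z_i'=\Cov(L,Z_i^{\kappa'})$ and $z_i''=z_i-z_i'$. By Lemma~\ref{lem:norm} and \eqref{eq:Lmom},
\[
\sum_i(z_i')^2=\Cov\Big(L,\sum_iz_i'Z_i^{\kappa'}\Big)\leqslant C\Big(\kappa'\sum_i(z_i')^2\Big)^{1/2},
\]
so $\sum_i(z_i')^2\leqslant C\kappa'$. The $z_i''$ are bounded, and the same lemma gives $\sum_i|z_i''|\leqslant C\sqrt n\Lambda_n(\kappa')=o(\sqrt n)$. This proves \eqref{eq:shift}.

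By Step 3, both $\E Z_i$ and $\E_{n,h}Z_i$ lie in a box on which $\Psi$ has bounded second derivatives. Taylor's theorem, \eqref{eq:grad} and \eqref{eq:shift} give
\[
n(\theta_{n,h}-\theta_n)=\E[L\Phi]+o(\sqrt n).
\]
Consider any subsequence on which the covariance matrix of $(\Phi/\sqrt n,H/\|H\|)$ converges. The pair has a centered normal limit. To see this, replace $\Phi$ by $\Phi^{\lceil\log n\rceil}$ and apply \eqref{eq:stein} to each linear combination with positive limiting variance; the other combinations tend to zero in $L^2$. By \eqref{eq:Lmom}, $L\Phi/\sqrt n$ is bounded in $L^{3/2}$, so its mean converges to the mean of its limit. For a centered normal pair $(\mathsf Z',\mathsf Z)$ we have $\E[\mathsf Z'e^{h\mathsf Z-h^2/2}]=h\Cov(\mathsf Z',\mathsf Z)$. With \eqref{eq:lan}, this proves along the full sequence that
\begin{equation}\label{eq:deriv}
\sqrt n(\theta_{n,h}-\theta_n)=h\lambda_n+o(1).
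\end{equation}

\textbf{Step 5: The first stage under the alternatives.} Let $\varphi_{i,h}$ be the score \eqref{eq:grad} computed under $\P_{n,h}$. Then
\[
\varphi_{i,h}-\varphi_i=y_i^\top(Z_i-\E Z_i)-(n/j_n)\nabla\Psi(\E_{n,h}Z_i)^\top z_i,
\]
where the $y_i$ are deterministic and $|y_i|_2\leqslant C|z_i|_2$. By \eqref{eq:shift}, $n^{-1}\sum_i\|\varphi_{i,h}-\varphi_i\|^2=o(n^{-1/2})$. By Lemma~\ref{lem:norm}, the sum of the first terms has norm at most
\[
C\Big(\kappa'\sum_i|z_i|_2^2\Big)^{1/2}+C\sqrt n\Lambda_n(\kappa')=o(\sqrt n).
\]
Taylor's theorem, applied to the second terms, now gives
\[
\sum_i\varphi_{i,h}=\Phi-n(\theta_{n,h}-\theta_n)+o_p(\sqrt n).
\]
Contiguity transfers Assumption~\ref{as:first}(i) to $\P_{n,h}$. It also transfers Assumption~\ref{as:first}(ii), since the $p_j$ move by $O(n^{-1/2})$. This completes part (i).

\textbf{Step 6: Parts (ii) and (iii).} By \eqref{eq:lan} and \eqref{eq:deriv}, the minimax theorem applies with $a_n=\sqrt n/\lambda_n$. Use the loss $x\mapsto\ell((1-\eta)x)$ and inequality \eqref{eq:lambda} to obtain (ii).

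For (iii), $H$ is orthogonal to every $R_l$ and $\|\Phi-\Phi^k\|=o(\sqrt n)$. The variable $\Xi$ in \eqref{eq:lin} therefore satisfies $\E[\Xi H]/(\sqrt n\|H\|)=\lambda_n+o(1)$. As in Step 4, \eqref{eq:stein} gives joint normal limits for $(\Xi/\sqrt n,H/\|H\|)$ along subsequences. By the third lemma, the limit of $\Xi/\sqrt n$ under $\P_{n,h}$ is shifted by $h\lim\lambda_n$. By \eqref{eq:deriv}, centering at $\theta_{n,h}$ cancels this shift. \qed
\end{appendices}

\end{document}
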